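# COUNTING BUMPS WITH AND WITHOUT A THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fraiman and Meloche estimate the number of modes of a density by counting the downcrossings of $[-\epsilon,\epsilon]$ made by the derivative of a kernel estimate. The threshold $\epsilon$ is there to remove the spurious modes that appear where the density is flat. We ask when it is needed. For smooth symmetric kernels, and bandwidths and thresholds tending to zero, we find a necessary and sufficient condition for the count to be consistent at every continuous, compactly supported density. The kernel must be log-concave, and the bandwidth and threshold must satisfy one explicit inequality. The threshold can be zero: for the normal kernel this works exactly when $h_n\sqrt{\log n}\to\infty$. For such densities with finitely many modes, Silverman's critical bandwidth, multiplied by $2\sqrt{\log n}$, converges to the length of the longest flat of positive height. We also obtain a sharp asymptotic bound on the critical bandwidth in terms of the sample range, uniform over continuous densities with a given number of modes.

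*Key words and phrases:* Number of modes, downcrossings, flat parts, universal consistency, log-concave kernels, critical bandwidth.

## 0. Introduction

Let $X_1,X_2,\dots$ be independent with density $f$, and let
$$\hat f_h(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad K_h(x)=\frac1hK\Big(\frac xh\Big),\qquad f_h=f*K_h .$$
On an interval where $f$ is constant, random fluctuations tend to give $\hat f_h$ many modes. Fraiman and Meloche (1999) therefore count only the downcrossings of $[-\epsilon,\epsilon]$ by $\hat f_h'$, and prove consistency when $\epsilon$ dominates $\|\hat f_h'-f'\|_\infty$. This paper determines which kernels, bandwidths and thresholds make their estimate consistent for all continuous densities of compact support. In particular, it decides whether $\epsilon$ can be zero.

The number of modes $\rho^*(g)$ of a function $g$ is the supremum of the $k$ for which there are points $x_0<\dots<x_{2k}$ with $g(x_{2i-1})>\max\{g(x_{2i-2}),g(x_{2i})\}$ for $1\le i\le k$. For differentiable $g$ and $\epsilon\ge0$, $\rho_\epsilon(g)$ is the supremum of the $k$ for which there are points $a_1<b_1<\dots<a_k<b_k$ with $g'(a_i)>\epsilon$ and $g'(b_i)<-\epsilon$. Thus $\rho_0=\rho^*$. The estimate is
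$$N_n=\rho_{\epsilon_n}(\hat f_{h_n}),\qquad\text{where always } 0<h_n\to0,\quad 0\le\epsilon_n\to0 .$$
Consistency means convergence in probability to $\rho^*(f)$, which may be infinite.

We write $\mathcal{CD}$ for the densities that are continuous on some closed interval and zero outside it, and $\mathcal{CD}_c$ for those for which the interval can be taken bounded. For $0<D\le\infty$, $\mathcal F_D$ is the set of densities that are continuous on the line and vanish outside an interval of length less than $D$. A *flat* of $f$ is a maximal nondegenerate interval, within the convex hull of the support, on which $f$ is constant. That constant is its *height*.

Two smoothness conditions are imposed on the kernel throughout.

**(K1)** $K$ is a symmetric density, $K'$ is absolutely continuous, and $K'$ and $K''$ are bounded and integrable.

**(K2)** If $K$ is log-concave and has no zeros, then $K''$ is absolutely continuous, $K'''$ is integrable, and $\sup_t|K'(t)|/K(\theta t)<\infty$ for every $\theta\in(0,1)$.

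The normal, logistic, Student, biweight and triweight kernels qualify. The answer is expressed through
$$\ell_n=2h_n\sup\{t:K(t)\ge n^{-1/2}\},\qquad p_n=\frac{nh_n^3\epsilon_n^2}{2\|K'\|_2^2\log(1/h_n)} .$$
A flat is harmless if it is shorter than $\ell_n$, because the tails of the kernel carry the slope of its neighbours across it. It is also harmless if it is lower than $p_n$, because the threshold then exceeds the noise. Our main result, Theorem 3.3, says that $N_n$ is consistent on all of $\mathcal F_D$ if and only if $K$ is log-concave and
$$\liminf_{n\to\infty}\ \max\{\ell_n/a,\ ap_n\}\ge1\qquad\text{for every }a\in(0,D).\tag{0.1}$$
So a compactly supported kernel needs a threshold, the normal kernel does not, and a Student kernel fails with or without one.

The number of modes of a kernel estimate has been studied by Silverman (1983), Mammen *et al.* (1992), Mammen (1995), Hall *et al.* (2004), Chen *et al.* (2016) and Geshkovski *et al.* (2024). These works concern smooth densities with nondegenerate critical points, and so exclude flats. Kostyshak (2025) shows that flats invalidate the usual critical bandwidth tests. Consistent estimates based on neighbourhoods of the empirical distribution are given by Donoho (1988) and Davies and Kovac (2004).

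On the deterministic side, convolution with $K$ preserves unimodality exactly when $K$ is log-concave (Ibragimov (1956)). The normal kernel never creates modes (Schoenberg (1950), Silverman (1981)), and Chaudhuri and Marron (2000) base inference on significant slopes on this fact. By contrast, a log-concave kernel can turn a bimodal density into one with any number of modes (Arnal (2021)). We know of no earlier necessary and sufficient condition for consistent mode counting by kernel estimates.

Section 1 collects general lemmas. Section 2 shows that a log-concave kernel creates no modes once the bandwidth is small, with a quantitative margin. Section 3 contains the consistency theorems. Section 4 treats the critical bandwidth of the normal kernel, and Section 5 contains remarks.

## 1. General results

The letters $c$ and $C$ denote positive constants that may change from line to line. We write $h$ for $h_n$ and $\hat f$ for $\hat f_{h_n}$, and $F$ and $F_n$ for the true and empirical distribution functions. The first lemma is a form of the lower semicontinuity used by Donoho (1988). It applies to $\hat f$ because $h\to0$.

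**LEMMA 1.1.** *Let $g_n$ be random continuously differentiable densities whose distribution functions converge pointwise in probability to that of $f\in\mathcal{CD}$.*

i) *If $f$ is continuous at $x$ and $\beta>0$, then with probability tending to one there is a $y$ with $|y-x|<\beta$ and $|g_n(y)-f(x)|<\beta$.*

ii) *$\mathcal P\{\rho_{\epsilon_n}(g_n)\ge j\}\to1$ for every finite $j\le\rho^*(f)$.*

PROOF. The average of $g_n$ over a small interval around $x$ converges to that of $f$, and $g_n$ attains its average. This gives i). For ii), choose the points $x_0,\dots,x_{2j}$ in the definition of $\rho^*(f)$ to be continuity points, and apply i) and the mean value theorem. The slopes obtained are bounded away from zero. ∎

**LEMMA 1.2.** *Let $g'$ be continuous, and let $-\infty=z_0<z_1\le\dots\le z_m<z_{m+1}=\infty$. If*
$$(-1)^ig'\ge-\epsilon\quad\text{on }(z_i,z_{i+1}),\qquad0\le i\le m,\tag{1.1}$$
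*then $\rho_\epsilon(g)\le(m+1)/2$.*

PROOF. By continuity, the points $a_j,b_j$ may be taken different from the $z_i$. The $a_j$ then lie in intervals of even index and the $b_j$ in intervals of odd index. Since they alternate, they all lie in different intervals. ∎

The next lemma is a local version of a classical calculation (Bickel and Rosenblatt (1973), Silverman (1978)). Put
$$\sigma_n^2=\frac{2\|K'\|_2^2\log(1/h)}{nh^3},\qquad\text{so that}\quad\epsilon_n=\sqrt{p_n}\,\sigma_n .$$

**LEMMA 1.3.** *Let $f$ be bounded, let $nh^3\ge1$, and let $J$ be a nondegenerate compact interval.*

i) *If $f\le q$ on a neighbourhood of $J$, then $\sup_J|\hat f'-f_h'|\le(\sqrt q+o_P(1))\sigma_n$.*

ii) *If $f=q$ on a neighbourhood of $J$, then $\sup_J(\hat f'-f_h')$ and $\sup_J(f_h'-\hat f')$ are both $(\sqrt q+o_P(1))\sigma_n$.*

PROOF. Integration by parts gives
$$\hat f'(x)-f_h'(x)=h^{-3}\int K''\Big(\frac{x-y}h\Big)(F_n-F)(y)\,dy .$$
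By Komlós *et al.* (1975), we may assume that $\|\sqrt n(F_n-F)-B_n\circ F\|_\infty=O_P(n^{-1/2}\log n)$, where $B_n(u)=W_n(u)-uW_n(1)$ and $W_n$ is a Brownian motion. Hence, uniformly in $x$,
$$\sqrt{nh^3}\,(\hat f'-f_h')(x)=Z(x)+O_P\Big(\frac{\log n}{\sqrt{nh}}+\sqrt h\Big),\qquad Z(x)=h^{-1/2}\int K'\Big(\frac{x-y}h\Big)dW_n(F(y)).$$
The centred Gaussian process $Z$ has covariance
$$\mathcal EZ(x)Z(x')=\int K'(t)K'\Big(t+\frac{x'-x}h\Big)f(x-ht)\,dt,\tag{1.2}$$
and $\mathcal E(Z(x)-Z(x'))^2\le C(x-x')^2/h^2$. We use three standard Gaussian inequalities (Adler and Taylor (2007), Chapters 1 and 2).

In case i) the variance on $J$ is at most $(q+o(1))\|K'\|_2^2$. By Dudley's bound, the expected supremum of $|Z|$ over an interval of length $h$ is $O(1)$. Borell's inequality and a union bound over $O(1/h)$ such intervals give i).

In case ii), take points of $J$ spaced $h\log(1/h)$ apart. The logarithm of their number is $(1+o(1))\log(1/h)$. By (1.2), the variances at these points tend to $q\|K'\|_2^2$ and the covariances tend to zero, uniformly. By the Sudakov–Fernique inequality, the expected maximum of $Z$, or of $-Z$, over these points is at least $(\sqrt q-o(1))\{2\|K'\|_2^2\log(1/h)\}^{1/2}$. Its fluctuations are $O_P(1)$ by Gaussian concentration. Together with i), this proves ii). ∎

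## 2. The shape of the smoothed density

In this section $K$ is log-concave, and $f\in\mathcal{CD}_c$ has $k<\infty$ modes. Let $[0,b]$ be the convex hull of the support of $f$, and put $m=2k-1$. The function $f$ is alternately nondecreasing and nonincreasing on $m+1$ intervals, so its distributional derivative is
$$df=\sum_{i=0}^m(-1)^i\nu_i .$$
Here the $\nu_i$ are nonzero finite positive measures whose supports $S_i$ satisfy $\max S_{i-1}\le\min S_i$. The only possible atoms are one of $\nu_0$ at $0$ and one of $\nu_m$ at $b$. Consequently there is a $\Delta>0$ such that $S_1,\dots,S_{m-1}$ all have diameter at least $\Delta$. For $1\le i\le m$, define $c_i$ and $w_i\ge0$ by
$$\max S_{i-1}=c_i-w_i,\qquad\min S_i=c_i+w_i .$$
Let $d(x)$ be the distance from $x$ to $\bigcup_iS_i$. The components of $\{x\in[0,b]:d(x)>0\}$ are the interiors of the flats. We have
$$hf_h'(x)=\int K\Big(\frac{x-y}h\Big)df(y).\tag{2.1}$$

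Since $K$ is nonincreasing on $[0,\infty)$, both $f_h'$ and $\hat f'$ are nonnegative to the left of $0$ and nonpositive to the right of $b$. So (1.1) only has to be checked on $[0,b]$.

Log-concavity gives $K(t)\le Ce^{-c|t|}$, and $K(s+t)K(0)\le K(s)K(t)$ for $s,t\ge0$. Therefore
$$K\Big(\frac{a+\gamma}h\Big)\le Ce^{-c\gamma/h}K\Big(\frac ah\Big),\qquad a\ge0,\ \gamma>0.\tag{2.2}$$

If $K$ has no zeros, $\psi=-K'/K$ is odd and nondecreasing, and it is positive at large arguments. Put
$$\psi_i(x)=\psi\Big(\frac{x-c_i}h\Big),\qquad T_ig=(-1)^i(hg''+\psi_ig').$$
The function $T_ig$ is a positive multiple of the derivative of $(-1)^ig'(x)/K((x-c_i)/h)$. Hence, on an interval where $T_ig>0$, the function $(-1)^ig'$ changes sign at most once, and only from negative to positive.

For small $\delta>0$, let $U_i=[c_i-\delta,c_i+\delta]\cap[0,b]$. Let $V_i$ be the part of $[0,b]$ between $U_i$ and $U_{i+1}$. The sets $V_0$ and $V_m$, which may be empty, lie to the left of $U_1$ and to the right of $U_m$.

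**LEMMA 2.1.** *Suppose that $K$ has no zeros. For every $\gamma>0$ there is a $\delta\in(0,\gamma)$ such that the $U_i$ are disjoint and, for all small $h$,*
$$(-1)^if_h'(x)\ge K\Big(\frac{d(x)+\gamma}h\Big),\qquad x\in V_i,\tag{2.3}$$
$$T_if_h(x)\ge(1+|\psi_i(x)|)\,K\Big(\frac{w_i+\gamma}h\Big),\qquad x\in U_i.\tag{2.4}$$

PROOF. We may assume that $\gamma<\Delta$ and $h\le1$. We take $\delta\le\gamma/8$, which makes the $U_i$ disjoint.

First consider (2.4). Differentiating (2.1) gives
$$hT_if_h(x)=(-1)^i\int\Big\{\psi\Big(\frac{x-c_i}h\Big)-\psi\Big(\frac{x-y}h\Big)\Big\}K\Big(\frac{x-y}h\Big)df(y).\tag{2.5}$$
The expression in braces is nonnegative for $y\ge c_i$ and nonpositive for $y\le c_i$. So $\nu_{i-1}$ and $\nu_i$ both contribute nonnegative integrands to (2.5).

By symmetry it suffices to treat the case $c_i<b$ and $x\in[c_i,c_i+\delta]$, in which $\psi_i(x)\ge0$. There is a point $y_i\in S_i$ with $c_i<y_i\le c_i+w_i+\gamma/4$. Indeed, if $w_i>0$ we take $c_i+w_i$. If $w_i=0$, then $c_i$ belongs to $S_i$ and is not an atom of $\nu_i$, so it is not isolated in $S_i$. We now require also that $\delta\le(y_i-c_i)/3$.

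For $|y-y_i|\le\delta$ we have $\delta\le y-x\le w_i+\gamma/2$, and the expression in braces is at least $\psi_i(x)+\psi(\delta/h)$. For small $h$, these $y$ therefore contribute at least
$$c\,(1+\psi_i(x))\,K\Big(\frac{w_i+\gamma/2}h\Big).$$
Every point $y$ of a set $S_j$ with $j\notin\{i-1,i\}$ satisfies $|y-x|\ge w_i+\Delta-\delta\ge w_i+7\gamma/8$. With $t=(x-y)/h$, the integrand of (2.5) at such a point is at most $\psi_i(x)K(t)+|K'(t)|$ in absolute value. By (K2) with $\theta=(w_i+3\gamma/4)/(w_i+7\gamma/8)$, these points contribute at most
$$C\,(1+\psi_i(x))\,K\Big(\frac{w_i+3\gamma/4}h\Big)$$
in absolute value. Now (2.4) follows from (2.2).

With $\delta$ fixed, consider (2.3), and let $x$ be in the closure of $V_i$. If $j<i$, then $x>c_i$, and $S_j$ lies to the left of $c_i-w_i$. The set $S_i$ has a point strictly closer to $x$ than $c_i-w_i$ is. This point is $c_i+w_i$ if $w_i>0$, and it exists when $w_i=0$ because $c_i$ is not isolated in $S_i$. The case $j>i$ is symmetric. By compactness there is a $\beta\in(0,\gamma)$ such that
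$$\operatorname{dist}(x,S_j)\ge\operatorname{dist}(x,S_i)+2\beta=d(x)+2\beta,\qquad x\in V_i,\ j\ne i .$$
Also by compactness, $\inf_{y\in S_i}\nu_i[y-\beta,y+\beta]>0$. Thus (2.1) gives
$$(-1)^ihf_h'(x)\ge cK\Big(\frac{d(x)+\beta}h\Big)-CK\Big(\frac{d(x)+2\beta}h\Big),$$
and (2.3) follows from (2.2). ∎

**THEOREM 2.2.** *Let $K$ be log-concave and let $f\in\mathcal{CD}_c$ have $k<\infty$ modes. For all small $h$, $f_h$ satisfies (1.1) with $\epsilon=0$ and $m=2k-1$, and $\rho^*(f_h)=k$.*

PROOF. By Lemmas 1.1 and 1.2, only (1.1) needs proof. If $K$ has no zeros, it follows from Lemma 2.1, with $z_i\in U_i$.

Otherwise $K$ has compact support. Put $b_0=0$ and $b_m=b$, and for $0<i<m$ let $b_i$ be the midpoint of the convex hull of $S_i$. For small $h$, on $[b_{i-1},b_i]$ we have $(-1)^if_h'=B-A$, where $A=K_h*\nu_{i-1}$ and $B=K_h*\nu_i$. Log-concavity gives
$$K_h(x-y)K_h(x'-y')\ge K_h(x-y')K_h(x'-y),\qquad x<x',\ y\le y' .$$
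Integrating with respect to $\nu_{i-1}(dy)\nu_i(dy')$ gives $A(x)B(x')\ge B(x)A(x')$. So $B-A$ cannot be positive at $x$ and negative at $x'$, and a suitable $z_i\in[b_{i-1},b_i]$ exists. ∎

## 3. Consistency

We begin with a single density.

**THEOREM 3.1.** *Let $K$ be log-concave and let $f\in\mathcal{CD}_c$ have finitely many modes. Suppose that $\ell_n\to\ell\in[0,\infty]$ and $p_n\to p\in[0,\infty]$.*

i) *If $p>\|f\|_\infty$, then $N_n$ is consistent.*

ii) *If $\ell>0$, and every flat has length less than $\ell$ or height less than $p$, then $N_n$ is consistent. When $K$ is convex on some half-line, flats of height zero are exempt from this condition.*

iii) *If $nh\to\infty$, and some flat has length greater than $\ell$ and height greater than $p$, then $N_n\to\infty$ in probability.*

PROOF. We use the notation of Section 2. For i) and ii), by Lemmas 1.1 and 1.2, it suffices to show that $\hat f$ satisfies (1.1) with $\epsilon=\epsilon_n$ and $m=2k-1$, with probability tending to one.

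i) Since $p>0$ and $\epsilon_n\to0$, we have $nh^3\to\infty$. By Lemma 1.3, $|\hat f'-f_h'|\le\epsilon_n$ on $[0,b]$ with probability tending to one. Apply Theorem 2.2.

ii) Since $\ell>0$, the kernel has no zeros. Its exponential decay gives $h\ge c/\log n$, so Lemma 1.3 is available. Call a flat *long* if its length is at least $\ell$. The lengths of the flats are summable. We can therefore choose $r,\gamma>0$ such that $2(r+2\gamma)<\ell$ and every flat of length greater than $2r$ is long. Take $\delta$ from Lemma 2.1.

Integration by parts gives $\|\hat f^{(j)}-f_h^{(j)}\|_\infty\le h^{-j-1}\|K^{(j+1)}\|_1\|F_n-F\|_\infty$ for $j=1,2$. For large $n$, the definition of $\ell_n$ gives $n^{-1/2}\le K((r+2\gamma)/h)$. So, by (2.2),
$$\|\hat f'-f_h'\|_\infty+h\|\hat f''-f_h''\|_\infty=O_P(n^{-1/2}h^{-2})=o_P\Big(K\Big(\frac{r+\gamma}h\Big)\Big).$$
By Lemma 2.1, with probability tending to one,
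$$(-1)^i\hat f'>0\ \text{ on }V_i\cap\{d\le r\},\qquad T_i\hat f>0\ \text{ on }U_i\ \text{ whenever }w_i\le r.\tag{3.1}$$

The set $E=\{x\in[0,b]:d(x)>r\}$ is a finite union of intervals, each with its closure in the interior of a long flat. If $w_i>r$, then $w_i>r+2\gamma$, and so $U_i\subset E$. Thus (3.1) gives the required signs outside $E$.

Long flats have height less than $p$. By Lemma 1.3, $|\hat f'-f_h'|\le\epsilon_n$ on $E$ with probability tending to one. Hence on $E$ the signs of $f_h'$ given by Lemma 2.1 pass to $\hat f'$, up to $\epsilon_n$. This proves (1.1), with $z_i\in U_i$.

Finally, suppose that $K$ is convex on a half-line, and consider a long flat of height zero. It is $[c_i-w_i,c_i+w_i]$ for some even $i$. The corresponding component of $E$ is at distance at least $r$ from all the observations. For small $h$, $\hat f'$ is therefore nondecreasing on it. A suitable $z_i$ can be chosen in its closure, without using the threshold.

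iii) Let the flat have height $q>p$. Choose $r$ such that $2r$ lies strictly between $\ell$ and the length of the flat. Let $J$ be a nondegenerate compact subinterval at distance at least $r$ from its ends. For large $n$ we have $K(r/h)\le n^{-1/2}$. Since $\int K'=0$, for $x\in J$,
$$|f_h'(x)|=h^{-2}\Big|\int K'\Big(\frac{x-y}h\Big)(f(y)-q)\,dy\Big|\le\frac{2\|f\|_\infty K(r/h)}h=o\big((nh^3)^{-1/2}\big).\tag{3.2}$$
By passing to subsequences, we may assume that $nh^3\ge1$ for all $n$, or that $nh^3<1$ for all $n$.

In the first case, split $J$ into any fixed number of subintervals. By Lemma 1.3 ii) and (3.2), with probability tending to one, $\hat f'$ rises above $\epsilon_n$ and falls below $-\epsilon_n$ in each of them.

In the second case, $\sqrt{nh^3}\,\epsilon_n\to0$. Fix points $x_1<\dots<x_j$ in $J$. Each $\sqrt{nh^3}\,\hat f'(x_i)$ is a sum of independent terms bounded by $C/\sqrt{nh}\to0$. By (3.2) and Lindeberg's theorem, these variables converge jointly to independent $N(0,q\|K'\|_2^2)$ variables. The number of sign changes among $j$ such variables tends to infinity in probability with $j$. ∎

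**LEMMA 3.2.** *If $N_n$ is consistent for every unimodal $f\in\mathcal F_D$, then $nh_n\to\infty$ and $K$ is log-concave.*

PROOF. Suppose that $nh$ is bounded along a subsequence. Let $f\in\mathcal F_D$ be triangular, with mode $0$ and $f(0)=q$. Choose $T$ with $\int_{|t|>T}K<1/10$. Along the subsequence, the probability that no observation falls in $[-Th,Th]$ is bounded away from zero. Given this event, the expectation of $\hat f(0)$ is at most $q/8$ for large $n$. So $\hat f(0)\le q/4$ with probability bounded away from zero.

By Lemma 1.1, with probability tending to one, on each side of $0$ there is a point where $\hat f>q/2$ and, further out, a point where $\hat f<q/4$. All these points lie in a fixed bounded interval. Thus $\mathcal P\{N_n\ge2\}$ does not tend to zero, a contradiction. Hence $nh_n\to\infty$.

Now suppose that $K$ is not log-concave. By Ibragimov (1956), its convolution with some unimodal distribution is not unimodal. Unimodality is preserved by weak limits, and continuous, compactly supported unimodal densities are weakly dense among unimodal distributions. So there is such a density $g$, with a mode at $0$, and there are $t_1<t_2<t_3$ and $\beta>0$, such that
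$$\min\{(g*K)(t_1),(g*K)(t_3)\}>(g*K)(t_2)+8\beta .$$
Choose $\theta\in(0,1)$ with $\|g\|_\infty\theta/(1-\theta)<\beta$. We construct
$$u(x)=\sum_{j\ge1}\theta^jg(x/h_{n_j})$$
by induction. Let $v_j$ be the sum of the first $j-1$ terms, which is bounded and continuous. Choose $n_j>n_{j-1}$ so large that, with $h=h_{n_j}$,
$$h\le\theta^j,\qquad n_jh\ge j\theta^{-2j},\qquad|(v_j*K_h)(ht_i)-v_j(0)|<\beta\theta^j\quad(i=1,2,3).$$
We also require the support of $g(\cdot/h)$ to lie in a fixed interval around $0$ of length less than $D$.

The density $f=u/\int u$ is unimodal and belongs to $\mathcal F_D$. The terms of $u$ after the $j$th add up to less than $\beta\theta^j$. So for $h=h_{n_j}$,
$$|(u*K_h)(ht_i)-v_j(0)-\theta^j(g*K)(t_i)|<2\beta\theta^j .$$
The variance of $\hat f(ht_i)$ is $O(1/(n_jh))=o(\theta^{2j})$. With probability tending to one along $(n_j)$, both $\hat f(ht_1)$ and $\hat f(ht_3)$ therefore exceed $\hat f(ht_2)$ by at least $c\theta^j$. As $h\le\theta^j$, this produces a negative slope followed by a positive slope, both bounded away from zero.

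Moreover $\hat f(ht_i)\to f(0)>0$ in probability. By Lemma 1.1, there are points on both sides, at bounded distance, where $\hat f<f(0)/2$. Hence $\mathcal P\{N_{n_j}\ge2\}\to1$, a contradiction. ∎

**THEOREM 3.3.** *Assume (K1) and (K2). Let $h_n\to0$, $0\le\epsilon_n\to0$ and $0<D\le\infty$. The following are equivalent.*

i) *$N_n$ is consistent for every $f\in\mathcal F_D$.*

ii) *$N_n$ is consistent for every unimodal $f\in\mathcal F_D$.*

iii) *$K$ is log-concave and (0.1) holds.*

PROOF. Clearly i) implies ii).

Assume ii). By Lemma 3.2, $K$ is log-concave and $nh\to\infty$. If (0.1) fails for some $a<D$, then along a subsequence $\ell_n\to\ell<a$ and $p_n\to p<1/a$. Take a trapezoidal density whose base has length $a$ and whose top is longer than $\ell$. Its height exceeds $1/a$, so Theorem 3.1 iii) contradicts ii).

Assume iii), and let $f\in\mathcal F_D$. If $\rho^*(f)=\infty$, apply Lemma 1.1. Otherwise it suffices to consider subsequences along which $\ell_n\to\ell$ and $p_n\to p$ in $[0,\infty]$. If $\ell=0$, then (0.1) forces $p=\infty$, and Theorem 3.1 i) applies.

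If $\ell>0$, consider a flat of length $\lambda\ge\ell$ and height $q$. We have $\lambda<D$. We also have $\lambda q<1$, because $f$ is continuous on the line. Choose $a\in(\lambda,D)$ with $aq<1$. Since $\ell/a<1$, (0.1) gives $p\ge1/a>q$. So Theorem 3.1 ii) applies. ∎

For the normal kernel, $\ell_n\sim2h_n\sqrt{\log n}$. For any log-concave kernel, $\ell_n=O(h_n\log n)$, and $\ell_n\to0$ if the support is compact. This gives the two extreme cases of the theorem.

**COROLLARY 3.4.** *Under the assumptions of Theorem 3.3:*

i) *The plain count $\rho^*(\hat f_{h_n})$ is consistent on $\mathcal F_D$ if and only if $K$ is log-concave and $\liminf\ell_n\ge D$. For the normal kernel the condition is $\liminf h_n\sqrt{\log n}\ge D/2$.*

ii) *If $K$ has compact support, or if $h_n\log n\to0$, then $N_n$ is consistent on $\mathcal F_D$ if and only if $K$ is log-concave and $nh_n^3\epsilon_n^2/\log(1/h_n)\to\infty$.*

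## 4. Bandwidth selection

In this section $K$ is the standard normal density $\varphi$. Then $\rho^*(\hat f_h)$ is nonincreasing in $h$ (Silverman (1981)), and the critical bandwidth is
$$H_{n,k}=\inf\{h:\rho^*(\hat f_h)\le k\}.$$
For regular densities with $k$ modes it is of order $n^{-1/5}$ (Mammen *et al.* (1992)). A flat changes the order, and the limit becomes deterministic.

**THEOREM 4.1.** *Let $f\in\mathcal{CD}_c$ have $k<\infty$ modes. Let $L$ be the greatest length of a flat of positive height, with $L=0$ if there is none. Then $2\sqrt{\log n}\,H_{n,k}\to L$ in probability.*

PROOF. Take $\epsilon_n=0$ and $h_n=\ell/(2\sqrt{\log n})$ with $\ell>0$, so that $\ell_n\to\ell$. The kernel is convex on $(1,\infty)$. If $\ell>L$, Theorem 3.1 ii) gives $\mathcal P\{H_{n,k}\le h_n\}\to1$. If $\ell<L$, Theorem 3.1 iii) and monotonicity give $\mathcal P\{H_{n,k}\ge h_n\}\to1$. ∎

We now look for a bandwidth that avoids overcounting uniformly in $f$, with no assumption on the support. Let $R_n$ be the sample range, and put
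$$M_n(\theta)=\rho^*(\hat f_h)\qquad\text{with}\qquad h=\frac{\theta R_n}{\sqrt{2\log n}} .$$

We first make a reduction. Suppose $f\in\mathcal{CD}$ has finitely many modes. Condition on the smallest and largest observations, and map them affinely to $0$ and $1$. The other observations are then distributed as a sample from a density $\tilde f$ that is continuous on $[0,1]$ and zero elsewhere. Restriction to an interval creates no modes, so $\rho^*(\tilde f)\le\rho^*(f)$.

Write the rescaled bandwidth as $h=(\eta^2+s^2)^{1/2}$. Let $\hat g$ be the kernel estimate of the rescaled sample with bandwidth $\eta$, so that $\hat f_h=\hat g*\varphi_s$, and let $g=\tilde f*\varphi_\eta$.

Convolution with a normal density does not increase the number of sign changes (Schoenberg (1950); Karlin (1968)). So $g'$ changes sign at $m\le2\rho^*(f)-1$ points $z_1,\dots,z_m$. These lie in $[0,1]$, and $m$ is odd. Put
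$$Q(y)=-\prod_{j=1}^m(y-z_j),\qquad W_t(y)=e^{-(t-y)^2/2s^2}.$$
Then $Qg'\ge0$ everywhere, and $Q\hat g'\ge0$ outside $[0,1]$. The next lemma adapts the classical proof of the rule of signs by Rolle's theorem.

**LEMMA 4.2.** *If $\int QW_t\,\hat g'>0$ for every $t\in[0,1]$, then $\rho^*(\hat f_h)\le\rho^*(f)$.*

PROOF. Put
$$G(t)=s\sqrt{2\pi}\,e^{t^2/2s^2}\hat f_h'(t)=\int e^{ty/s^2}e^{-y^2/2s^2}\hat g'(y)\,dy .$$
Then $Q(s^2d/dt)G(t)=e^{t^2/2s^2}\int QW_t\,\hat g'$, which has no zero in $[0,1]$. Each factor
$$s^2\frac d{dt}-z_j=s^2e^{z_jt/s^2}\frac d{dt}e^{-z_jt/s^2}$$
lowers the number of distinct zeros in $[0,1]$ by at most one, by Rolle's theorem. So $\hat f_h'$ has at most $m$ zeros in $[0,1]$, and it has none outside. Thus $\rho^*(\hat f_h)\le(m+1)/2$. ∎

**LEMMA 4.3.** *Let $\eta$ be a fixed multiple of $(\log n)^{-1/2}$. With conditional probability tending to one, uniformly in $\tilde f$,*
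$$|\hat g'(y)-g'(y)|\le(\log n)^3\Big\{\sqrt{g(y)/n}+1/n\Big\}\qquad\text{for all }y\in[-1,2].\tag{4.1}$$

PROOF. The summands $\varphi_\eta'(y-X_i)$ are bounded by $C\eta^{-2}$. Since $\varphi'^2\le C\varphi$, their second moments are at most $C\eta^{-3}g(y)$. At a fixed $y$, Bernstein's inequality bounds the deviation of their average by
$$C\big\{(\log n)^{5/4}\sqrt{g(y)/n}+(\log n)^2/n\big\}$$
with probability at least $1-n^{-3}$. Apply this on a grid of mesh $n^{-2}$. Between grid points, $g$, $g'$ and $\hat g'$ change by $O(n^{-2}\eta^{-3})$. The two extreme observations add an error of $O(\eta^{-2}/n)$. ∎

**THEOREM 4.4.**

i) *Let $\theta>1$ and $k_n=o(\log n/\log\log n)$. Then $\mathcal P_f\{M_n(\theta)>\rho^*(f)\}\to0$ uniformly over the $f\in\mathcal{CD}$ with $\rho^*(f)\le k_n$.*

ii) *If $\theta\ge6$, the convergence is uniform over all of $\mathcal{CD}$.*

iii) *Let $0<\theta<1$ and $k\ge1$. The supremum of $\mathcal P_f\{M_n(\theta)>k\}$ over the $f\in\mathcal{CD}_c$ with $k$ modes tends to one.*

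PROOF. For i) and ii), we show that (4.1) implies the hypothesis of Lemma 4.2 for large $n$.

i) Choose $\gamma\in(0,1)$ with $1+3\gamma<\theta$. Take $s=(1+3\gamma)/\sqrt{2\log n}$ and $\eta=(h^2-s^2)^{1/2}$. Then $e^{-(1+2\gamma)^2/2s^2}=n^{a-1}$ for a constant $a>0$. By symmetry we may assume that $t\le1/2$. Write $W=W_t$, and put
$$\Lambda=\int_{-1}^2QWg',\qquad B=\max_{[0,1]}Wg,\qquad\sigma=\frac{\eta^2}{16m}.$$
Both $W$ and $g$ decrease as one moves away from $[0,1]$, so $B$ is the maximum of $Wg$ on the whole line.

Fix $y\in[0,1]$, and let $I=[-\gamma,y]$ and $A=\max_Ig$. For large $n$ we have $g(-\gamma)\le e^{-\gamma^2/2\eta^2}g(0)\le A/4$, so $\int_I|g'|\ge3A/4$. On $[-1,2]$ we have $|g'|\le2g/\eta^2$. The points within $\sigma$ of a zero of $Q$ therefore contribute at most $2m\sigma\cdot2A/\eta^2=A/4$ to this integral. At all other points $|Q|\ge\sigma^m$. Since $Qg'\ge0$, and $W$ attains its minimum on $I$ at an endpoint,
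$$\Lambda\ge\tfrac12\sigma^mg(y)\min\{W(-\gamma),W(y)\}.\tag{4.2}$$

We use (4.2) twice. First, $W\le1$, so the minimum is at least $W(-\gamma)W(y)$. Maximizing over $y$ gives
$$\Lambda\ge\tfrac12\sigma^mW(-\gamma)B .$$
Second, for large $n$ some $y\in[0,1]$ has $g(y)\ge1/3$. As $t\le1/2$, the minimum in (4.2) is at least $W(1+\gamma)$, which gives
$$\Lambda\ge\tfrac16\sigma^mW(1+\gamma).$$
Now $W(-\gamma)W(1+\gamma)\ge e^{-(1+2\gamma)^2/2s^2}=n^{a-1}$. The product of the two bounds, and the second bound on its own, give
$$\Lambda\ge\tfrac16\sigma^mn^{a/2}\max\Big\{\sqrt{B/n},\,1/n\Big\}.$$

On $[-1,2]$ we have $|Q|\le2^m$ and $W\sqrt g\le\sqrt B$. Outside this interval, $Q\hat g'\ge0$. So (4.1) gives
$$\int QW\hat g'\ge\Lambda-3\cdot2^m(\log n)^3\Big\{\sqrt{B/n}+1/n\Big\}.$$
The condition on $k_n$ implies that $(\sigma/2)^m\ge n^{-o(1)}$. The right-hand side is therefore positive for large $n$, uniformly in $t$ and $\tilde f$.

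ii) There is nothing to prove when $\rho^*(f)=\infty$, and by monotonicity we may take $\theta=6$. Put $s=\eta=3/\sqrt{\log n}$, and assume by symmetry that $t\ge1/2$. For $y\in[2,2.1]$ and large $n$,
$$|Q(y)|\ge1,\qquad W_t(y)\ge n^{-1.6^2/18},\qquad|\hat g'(y)|\ge\eta^{-2}\varphi_\eta(2.1)\ge n^{-2.1^2/18}.$$
So the integral of $QW_t\hat g'$ over the complement of $[0,1]$ is at least $n^{-0.39}/10$. On $[0,1]$ we have $|Q|\le1$, $Qg'\ge0$ and $g\le1/\eta$. By (4.1), the integral over $[0,1]$ is at least $-(\log n)^4n^{-1/2}$. The total is positive for large $n$, whatever the value of $m$.

iii) Choose $\gamma\in(0,1/4)$ with $1-3\gamma>\theta$. Let $g_0$ be a continuous density with $k$ modes and support in $[0,\gamma]$. With $\lambda_n=(\log n)^{1/4}$, put
$$f_n=\Big(1-\frac{\lambda_n}n\Big)g_0+\frac{\lambda_n}n1_{[0,1]},$$
which has $k$ modes. Since $R_n\le1$, it suffices to find $k+1$ modes of $\hat f_h$ for $h=\theta/\sqrt{2\log n}$.

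Consider $\Phi(x)=\sum_ie^{-(x-X_i)^2/2h^2}$, which is a multiple of $\hat f_h$. With probability tending to one, at most $2\lambda_n$ observations come from the uniform component, and one of them, $X_*$, exceeds $1-\gamma$. Their contribution to the average of $\Phi$ over $[1-2\gamma,1-\gamma]$ is $O(\lambda_nh)=o(1)$. On that interval, the other observations contribute at most $n^{1-(1-3\gamma)^2/\theta^2}=o(1)$.

Hence there is an $x_*\in[1-2\gamma,1-\gamma]$ with $\Phi(x_*)<1\le\Phi(X_*)$, and $\hat f_h$ has a mode to the right of $x_*$. Since $\hat f_h$ converges weakly to $g_0$ in probability, Lemma 1.1 i) gives $k$ further modes to the left of $2\gamma$. ∎

In terms of the critical bandwidth, parts i) and iii) say that for each fixed $k$,
$$H_{n,k}\le(1+o_P(1))\frac{R_n}{\sqrt{2\log n}}$$
uniformly over the densities in $\mathcal{CD}$ with at most $k$ modes, and that the constant cannot be lowered.

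By part ii), $M_n(6)$ is a lower confidence bound for $\rho^*(f)$ whose level tends to one uniformly on $\mathcal{CD}$. It uses neither a threshold nor a calibration. By part i) and Lemma 1.1, $M_n(\theta)$ is also consistent on $\mathcal{CD}_c$ for every $\theta>1$.

## 5. Remarks

*Remark 0.* The results identify what the threshold buys. Without it, consistency on $\mathcal F_D$ requires a bandwidth that decreases at most logarithmically, and modes close to each other are resolved only by enormous samples. With a log-concave kernel and a suitable threshold, any bandwidth with $nh_n^3/\log(1/h_n)\to\infty$ can be used. The bandwidths of Section 4 are limits of what is possible, and are not proposed for samples of ordinary size.

*Remark 1.* Fraiman and Meloche (1999, Section 5) argue that a sufficiently small bandwidth leaves the number of modes unchanged, and prove this for the thresholded count of a smooth density. Theorem 2.2 proves it for the plain count, for log-concave kernels and every $f\in\mathcal{CD}_c$ with finitely many modes. The construction in Lemma 3.2 shows that it fails for every other kernel satisfying (K1). The density constructed there need not be differentiable, so there is no conflict with their results.

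*Remark 2.* The bounds of Section 4 involve two different constants. For a fixed density on $[0,1]$, the largest limit in Theorem 4.1 belongs to the uniform density, with $H_{n,1}\sim1/(2\sqrt{\log n})$. The uniform bound $1/\sqrt{2\log n}$ is larger by a factor $\sqrt2$. It is attained when a few stray observations lie far from the rest.

*Remark 3.* Theorem 3.1 does not decide the boundary cases, such as a flat of length exactly $\ell$ and height at least $p$. They do not affect Theorem 3.3. We also do not know whether the constant $6$ in Theorem 4.4 ii) can be replaced by every constant greater than one.
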